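# On Estimation Error Outage for Band-Limited Gaussian Signals Sent Over Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples of a stationary Gaussian signal are sent uncoded over an i.i.d. Rayleigh fading channel which is known at the receiver. For a Gauss-Markov signal and a threshold below its innovation variance, the probability that the estimation error variance exceeds the threshold is known to fall as $1/\mathrm{SNR}$. We ask what replaces this law when the signal is oversampled, so that its innovation variance is zero. The spectrum is assumed to occupy a single band, a fraction $\beta<1$ of the sampling rate, and to be bounded away from zero there. For every fixed threshold below the signal variance, we show that the outage probability is $\exp(-(\mathcal E+o(1))\log^2\mathrm{SNR})$, both for the causal filter and for the smoother. The exponent $\mathcal E>0$ is given by a variational problem. When the threshold is then sent to zero, the exponent of the smoother tends to $1/(4\operatorname{artanh}\beta)$. For the filter, we find this limit in closed form when $\beta\le 3/4$, and give bounds at every threshold which are tight as $\beta\to0$.

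**Index Terms.** Estimation Over Fading Channels, Band-Limited Signals, Outage Probability, Oversampling, Uncoded Transmission

## I. Introduction

A sensor which forwards its samples without coding adds no delay and needs almost no processing. Over a fading channel, however, its only protection against a deep fade is the correlation of the signal itself. It is therefore important to know how much reliability this correlation provides.

In [1], Parseh and Kansanen study this question for a scalar Gauss-Markov signal through the estimation error outage. This is the event that the instantaneous estimation error variance (IEV) reaches a threshold $M_{\rm th}$. The density of the IEV has a break point at the innovation variance $\sigma_u^2$. For thresholds below it and i.i.d. Rayleigh fading, they find an outage probability of about $(1/M_{\rm th}-1/\sigma_u^2)/\mathrm{SNR}$. In [2], higher but finite diversity orders are obtained with several antennas and space-time codes. Further bounds on the distribution of the IEV appear in [3], and power allocation against outage is treated in [4].

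The redundancy of band-limited signals has mostly been studied against impulses and erasures, following the analog coding idea of [5]. In [6], high probability error bounds are given for Gaussian vectors with few degrees of freedom under random erasures. In [7], the amplification caused by band-limited interpolation from random patterns is examined. The exponential ill-conditioning associated with one contiguous block of samples is quantified in [8] and [9]. We are not aware of any work which determines the high SNR outage of a band-limited signal under fading, where both the positions and the depths of the fades are free.

In this paper, we ask what becomes of the law of [1] when its break point is at zero. This is the case for every band-limited signal sampled above its Nyquist rate. For a single-band spectrum bounded away from zero, we show that the outage probability falls faster than any power of the SNR, and we find the exact leading term of its logarithm.

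Three ideas in the proof are borrowed. Counting the zeros which lie on a sampling grid is the basis of Rakhmanov's theory of discrete extremal polynomials [10]. The link between a reproducing kernel and the local density of zeros is familiar from Christoffel functions [11]. Building an entire function by splitting a measure into unit masses is a standard device, used for instance in [12].

After presenting the system model, we first show that the linear law of [1] extends to every spectral density with positive innovation variance. We then give the outage exponent for band-limited signals. Finally, we bound this exponent and evaluate it in the limit of small thresholds. The longer proofs are in the appendices.

## II. System Model and Problem Definition

Let $x(n)$ be a zero-mean, circularly symmetric, stationary complex Gaussian signal. It has spectral density $S(\omega)$ on $[-\pi,\pi]$ and unit variance, i.e. $\frac1{2\pi}\int S=1$. The receiver observes
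$$y(n)=h(n)x(n)+v(n).$$
The gains $h(n)$ are i.i.d. $\mathcal{CN}(0,1)$ and known at the receiver, and the $v(n)$ are i.i.d. $\mathcal{CN}(0,\lambda)$. The three processes are independent. As in [1], $\gamma(n)=|h(n)|^2/\lambda$ is exponential with rate $\lambda=1/\mathrm{SNR}$. Logarithms are natural, and we set
$$L=\log\mathrm{SNR}.$$

The *filter* uses the index set $J=\{j\le0\}$, and the *smoother* uses $J=\mathbb Z$. The steady-state IEV and the estimation error outage probability are
$$M=\operatorname{Var}\big(x(0)\mid y(j),h(j),\ j\in J\big),\qquad P_{\rm out}(M_{\rm th})=\Pr(M\ge M_{\rm th}).$$
For a Gauss-Markov signal, the filter is the Kalman filter of [1]. Throughout, $M_{\rm th}\in(0,1)$ is fixed while $\lambda\to0$.

## III. High SNR Properties of Instantaneous Estimation Error Variance

### A. Signals With Positive Innovation Variance

The innovation variance of $x(n)$ is $\sigma_u^2=\exp\big(\frac1{2\pi}\int\log S\big)$. As long as it is positive, the Markov property plays no role in the linear law.

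**Lemma 1.** *Consider the filter and assume $\sigma_u^2>0$. If $M_{\rm th}<\sigma_u^2$, then*
$$P_{\rm out}(M_{\rm th})=\Big(\frac1{M_{\rm th}}-\frac1{\sigma_u^2}\Big)\lambda+o(\lambda).$$
*For any $M_{\rm th}<1$, there are $c>0$ and $k<\infty$ such that $P_{\rm out}(M_{\rm th})\ge c\lambda^k$ for small $\lambda$.*

*Proof.* Let $P\ge\sigma_u^2$ be the error variance given the outputs and gains at times $j<0$. Then $1/M=\gamma(0)+1/P$, and $P$ is independent of $\gamma(0)$. For $M_{\rm th}<\sigma_u^2$, this gives
$$P_{\rm out}=\mathbb E\big[1-e^{-\lambda(1/M_{\rm th}-1/P)}\big].$$
For fixed nonzero gains, $P\to\sigma_u^2$ as $\lambda\to0$, because noiseless predictors with finitely many taps come arbitrarily close to $\sigma_u^2$. Dominated convergence gives the first claim.

The signal is purely nondeterministic, so $\operatorname{Var}(x(0)\mid x(j),\,j\le-k)>M_{\rm th}$ for some $k$. Outage then occurs whenever $\gamma(0),\dots,\gamma(1-k)$ all lie below a small constant. This gives the second claim. ∎

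### B. Band-Limited Signals

From now on we make the following assumption, under which $\sigma_u^2=0$.

**(B)** *For some $\beta\in(0,1)$, $S$ vanishes outside $[-\pi\beta,\pi\beta]$ and is bounded below by a positive constant inside it.*

The threshold enters through the unique $\alpha\in(0,\beta)$ with
$$\frac1{2\pi}\int_{-\pi\alpha}^{\pi\alpha}S(\omega)\,d\omega=M_{\rm th}.\tag{1}$$
For a flat spectrum, $\alpha=\beta M_{\rm th}$.

There is no Riccati recursion for such a signal, so we use an extremal description of $M$. Let $\mathcal H$ be the Hilbert space of entire functions
$$f(z)=\frac1{2\pi}\int_{-\pi\beta}^{\pi\beta}\hat f(\omega)e^{i\omega z}d\omega,\qquad \|f\|^2=\frac1{2\pi}\int_{-\pi\beta}^{\pi\beta}\frac{|\hat f|^2}{S}\,d\omega<\infty.$$
By the Cauchy–Schwarz inequality, $|f(z)|\le\|f\|e^{\pi\beta|\operatorname{Im}z|}$.

**Lemma 2.** *For every nonzero $f\in\mathcal H$,*
$$M\ge\frac{|f(0)|^2}{\|f\|^2+\sum_{j\in J}\gamma(j)|f(j)|^2}.\tag{2}$$
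*If $J$ is replaced by a finite set, equality holds for some $f$.*

*Proof.* Let $k_j\in\mathcal H$ represent evaluation at $j$. The Gram matrix of the $k_j$ is the covariance matrix of the signal. For finite $J$, the maximum of the right side of (2) is
$$\Big\langle\Big(\mathrm{Id}+\sum_{j\in J}\gamma(j)k_jk_j^*\Big)^{-1}k_0,\ k_0\Big\rangle.$$
By the matrix inversion lemma, this is the Gaussian conditional variance. For infinite $J$, $M$ is the decreasing limit of its values on finite subsets. ∎

To state the main result, let $\Omega=(-\infty,0)$ for the filter and $\Omega=\mathbb R\setminus\{0\}$ for the smoother. For a measurable $w:\mathbb R\to[0,1]$, define
$$\Lambda w(t)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{w(t)-w(s)}{(t-s)^2}ds,\qquad \nu_w=\beta-\frac{\Lambda w}{2\pi},\qquad \delta(w)=\frac1{2\pi^2}\int\frac{1-w(t)}{t^2}dt.$$
Here $\Lambda$ is the half-Laplacian, understood in the sense of distributions. It is symmetric and positive. For $0\le\alpha<\beta$, we call $w$ a *profile* if

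- **(P1)** $w=1$ outside $\Omega$, and $\int_\Omega w<\infty$;
- **(P2)** $\nu_w$ is a nonnegative measure on $\Omega$;
- **(P3)** $\delta(w)\le\beta-\alpha$.

Finally, let
$$I(w)=\int_\Omega w\,(1-\nu_w)_+\,dt,\qquad \mathcal E(\alpha,\beta)=\inf\{I(w):w\text{ is a profile}\}.\tag{3}$$
In pointwise expressions such as (3), $\nu_w$ denotes the density of the absolutely continuous part.

**Theorem 1.** *Assume (B), fix $M_{\rm th}\in(0,1)$, and define $\alpha$ by (1). For the filter and for the smoother, each with its own $\Omega$, we have $0<\mathcal E(\alpha,\beta)<\infty$ and*
$$\lim_{\mathrm{SNR}\to\infty}\frac{-\log P_{\rm out}(M_{\rm th})}{\log^2\mathrm{SNR}}=\mathcal E(\alpha,\beta).$$

*Proof.* See Appendix A. ∎

Formula (3) can be read as follows. By (2), outage occurs when the channel hides a band-limited waveform $f$ which is large at time 0. Suppose that $|f(j)|^2\approx e^{L(w(j/L)-1)}$. Hiding sample $j$ takes a fade of probability about $e^{-Lw(j/L)}$. However, such a waveform has zeros of local density $\nu_w$, and a sample which falls on a zero needs no fade. This explains the factor $(1-\nu_w)_+$. Condition (P3) leaves enough bandwidth near time 0 for an error of size $M_{\rm th}$.

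The diversity order is thus infinite at every threshold, in contrast to Lemma 1. Note also that the shape of the spectrum affects the exponent only through $\alpha$.

## IV. Bounds and Closed Forms for the Outage Exponent

We first bound the exponent of the filter at an arbitrary threshold.

**Theorem 2.** *For the filter and $0<\alpha<\beta<1$,*
$$(1-\beta)m_0-\frac2\pi\sqrt{m_0}\ \le\ \mathcal E(\alpha,\beta)\ \le\ m_0,\qquad m_0=\frac1{\pi^2}\Big(\frac{\beta}{\beta^2-\alpha^2}-\frac1{4\beta}\Big).$$

*Proof.* See Appendix B. ∎

Since $m_0\ge3/(4\pi^2\beta)$, the bounds are tight for high oversampling, uniformly in the threshold. For a flat spectrum they give
$$\mathcal E=\frac{1+O(\sqrt\beta)}{\pi^2\beta}\Big(\frac1{1-M_{\rm th}^2}-\frac14\Big).$$

In the limit of small thresholds, (3) can be solved exactly. This limit is taken after the one in Theorem 1. As $\mathcal E$ is nondecreasing in $\alpha$, the values below are also lower bounds at every threshold.

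**Theorem 3.** *(i) For the smoother and every $\beta\in(0,1)$,*
$$\lim_{\alpha\to0}\mathcal E(\alpha,\beta)=\frac1{4\operatorname{artanh}\beta}.$$
*(ii) For the filter and $0<\beta\le3/4$,*
$$\lim_{\alpha\to0}\mathcal E(\alpha,\beta)=\frac1{2\pi^2}\Big(\frac1\xi-\operatorname{artanh}\xi\Big),\qquad \xi=2\sin\Big(\frac{\arcsin\beta}3\Big).$$

*Proof.* See Appendix C. ∎

Some values of these limits are listed below.

| $\beta$ | 0.1 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|
| Filter | 0.755 | 0.292 | 0.128 | 0.059 |
| Smoother | 2.492 | 0.979 | 0.455 | 0.257 |

As $\beta\to0$, the two limits behave as $3/(4\pi^2\beta)$ and $1/(4\beta)$. In this regime, zero delay costs a factor $\pi^2/3$ in the exponent.

In both cases the optimal profile describes more than a solid blackout. It has a core in which every sample fades, bordered by a zone in which faded and unfaded samples are interleaved.

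## V. Conclusions

We determined the high SNR outage exponent for uncoded transmission over i.i.d. Rayleigh fading, for Gaussian signals satisfying (B). With a positive innovation variance, the outage probability of the filter falls at most polynomially in the SNR. Under (B), its logarithm is asymptotic to $-\mathcal E\log^2\mathrm{SNR}$, with $\mathcal E$ given by (3). We have not solved (3) in closed form at a general threshold, nor for the filter with $\beta>3/4$. Lower order terms, which may matter at moderate SNR, also remain open.

## Appendix A. Proof of Theorem 1

Lemmas 3–5 concern the variational problem. Lemmas 6 and 7 lead to the upper and lower bounds on the outage probability. The letter $C$ denotes constants which do not depend on $L$. Standard facts on subharmonic functions can be found in [13].

For bounded $w$, let $\mathcal Pw$ be its Poisson integral in each half-plane, with $\mathcal Pw=w$ on $\mathbb R$. The normal derivative of $\mathcal Pw$ into either half-plane is $-\Lambda w$. Therefore
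$$W(z)=\mathcal Pw(z)+2\pi\beta|\operatorname{Im}z|\quad\text{satisfies}\quad\Delta W=4\pi\nu_w,\tag{4}$$
where the right side is carried by the real axis.

We call a profile *regular* if it is smooth, equals 1 near 0, vanishes on $\Omega$ outside a bounded set, and has $\delta(w)<\beta-\alpha$. For such a profile, the definition of $\Lambda$ gives $\nu_w(t)\ge\nu_w(0)=\beta-\delta(w)>\alpha$ for $t\notin\Omega$. In particular, $\nu_w\ge0$ on all of $\mathbb R$.

**Lemma 3.** *The infimum in (3) may be restricted to regular profiles. Consequently, $\mathcal E(\alpha,\beta)\to\mathcal E(0,\beta)$ as $\alpha\to0$.*

*Proof.* Let $w$ be a profile and $0<\varepsilon<1/4$. Take a smooth probability density $\varrho\le2/\varepsilon$ supported in $[1-2\varepsilon,1-\varepsilon]$, and set $w_1(t)=\int w(kt)\varrho(k)\,dk$. Then $w_1$ is smooth away from 0, and $\delta(w_1)\le(1-\varepsilon)(\beta-\alpha)$. On $\Omega$ we have
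$$\nu_{w_1}(t)=\int\big[(1-k)\beta+k\,\nu_w(kt)\big]\varrho(k)\,dk\ge\varepsilon\beta,$$
where $\nu_w$ is integrated as a measure. As $\varepsilon\to0$, $w_1\to w$ in $L^1(\Omega)$, and $\liminf\nu_{w_1}\ge\nu_w$ a.e. by Lebesgue's differentiation theorem. Hence $\limsup I(w_1)\le I(w)$.

Now fix $\varepsilon$. Let $\psi_i(t)=\psi(2^{-i}t)$, $i\in\mathbb Z$, be a smooth partition of unity on $t\ne0$, with $\psi\ge0$ supported in $\frac12\le|t|\le2$. Set
$$w_2=w_1+\sum_{i<-n}\psi_i(1-w_1)-\sum_{i>n}\psi_iw_1\mathbf 1_\Omega.$$
We use the bound $\|\Lambda\phi\|_\infty\le C(\|\phi\|_\infty/r+r\|\phi''\|_\infty)$ with $r=2^i$. Letting the derivatives of $w_1$ fall on $\varrho$, we get
$$\|\Lambda(\psi_i(1-w_1))\|_\infty\le C_\varepsilon\int_{2^{i-2}\le|t|\le2^{i+1}}\frac{1-w}{t^2}dt,\qquad\|\Lambda(\psi_iw_1\mathbf 1_\Omega)\|_\infty\le C_\varepsilon2^{-i}.$$
Thus $\nu_{w_2}-\nu_{w_1}\to0$ uniformly as $n\to\infty$. Also, $w_2\to w_1$ in $L^1(\Omega)$ and $\delta(w_2)\to\delta(w_1)$. So $w_2$ is a regular profile for large $n$, and $I(w_2)\to I(w_1)$.

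The last claim holds because $\mathcal E$ is nondecreasing in $\alpha$, and a regular profile for $\alpha=0$ is a profile for all small $\alpha$. ∎

**Lemma 4.** *Let $w:\mathbb R\to[0,1]$ be measurable with $\nu_w\ge0$ on $\mathbb R$. For $0<\varepsilon<\pi^2(1-\beta)/2$,*
$$\Big(1-\beta-\frac{2\varepsilon}{\pi^2}\Big)\int_\Omega w\le I(w)+\frac1{2\varepsilon}.$$

*Proof.* Let $\chi(t)=\exp\big(-\varepsilon\operatorname{dist}(t,\Omega\cap[-K,K])\big)$. Suppose first that $w$ is smooth with bounded derivatives. Then
$$\int\chi^2w\,\Lambda w=\frac1{2\pi}\iint\frac{\big(\chi(t)w(t)-\chi(s)w(s)\big)^2-w(t)w(s)\big(\chi(t)-\chi(s)\big)^2}{(t-s)^2}\,ds\,dt.$$
We have $|\chi(t)-\chi(s)|\le\max(\chi(t),\chi(s))\min(1,\varepsilon|t-s|)$, so the right side is at least $-\frac{4\varepsilon}\pi\int\chi^2w$. This gives
$$\Big(1-\beta-\frac{2\varepsilon}{\pi^2}\Big)\int\chi^2w\le\int\chi^2w\,(1-\nu_w)_+.$$
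The inequality extends to general $w$ by mollification and dominated convergence, since $0\le(1-\nu_w)_+\le1$. Its right side is at most $I(w)+1/(2\varepsilon)$. Now let $K\to\infty$. ∎

**Lemma 5.** *We have $0<\mathcal E(\alpha,\beta)<\infty$.*

*Proof.* Take any smooth $w:\mathbb R\to[0,1]$ which equals 1 near 0 and outside $\Omega$, and vanishes far out in $\Omega$. Then $w(kt)$ is a profile for small $k>0$, so $\mathcal E<\infty$.

Next, let $w$ be a regular profile. Fix a smooth nonzero $\phi$ supported in $(-2,-1)$, with $0\le\phi\le1$. Put $\phi_r=\phi(\cdot/r)$ for $r\le1$. Then $\Lambda\phi_r\le C/r$ everywhere, and $\Lambda\phi_r\le0$ outside the support of $\phi_r$. Hence
$$\begin{aligned}I(w)&\ge\int\phi_r(1-\nu_w)-\int\phi_r(1-w)\\&=(1-\beta)\,r\!\int\phi-\int(1-w)\Big(\frac{\Lambda\phi_r}{2\pi}+\phi_r\Big)\\&\ge r\Big[(1-\beta)\int\phi-C\int_{-2r}^{-r}\frac{1-w}{t^2}dt\Big].\end{aligned}$$
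By (P3), the last integral is at most $2\pi^2/n$ for one of $r=2^{-1},\dots,2^{-n}$. Choosing $n$ large gives a positive lower bound which does not depend on $w$. ∎

Let $J_L=\{j\in J:|j|\le L^{3/2}\}$.

**Lemma 6.** *Let $f_L\in\mathcal H$ satisfy $\|f_L\|\le1$ and $|f_L(0)|^2\ge M_{\rm th}$ along a sequence $L\to\infty$. Then*
$$T:=\liminf\frac1{L^2}\sum_{j\in J_L}\log^+\big(e^L|f_L(j)|^2\big)\ge\mathcal E(\alpha,\beta).$$

*Proof.* We may assume that $T$ is a finite limit, and we pass to subsequences freely. The functions
$$u_L(z)=1+\frac2L\log|f_L(Lz)|$$
are subharmonic, with $u_L\le1+2\pi\beta|\operatorname{Im}z|$ and $u_L(0)\to1$.

We use the following compactness theorem [14, Theorem 4.1.9]. Suppose that a sequence of subharmonic functions is locally uniformly bounded above and does not tend locally uniformly to $-\infty$. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function, and its pointwise upper limit is nowhere larger than that function.

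Let $u$ be such a limit of the $u_L$. Let $w$ be the restriction of $u_+$ to $\mathbb R$, so that $0\le w\le1$. The measure $\Delta u_L/4\pi$ puts mass $1/L$ at $z_k/L$ for each zero $z_k$ of $f_L$. It converges vaguely to $\mu=\Delta u/4\pi$.

*Step 1: zeros near the integers.* Call $j$ *covered* if $f_L$ has a zero in the disc $|z-j|<1/2$. Put mass $1/L$ at $j/L$ for each covered $j$. Along a subsequence, these measures converge vaguely to $\sigma(t)\,dt$ with $0\le\sigma\le1$. The discs are disjoint, so $\sigma\,dt\le\mu$.

Let $u_L^r$ be the average of $u_L$ over discs of radius $r\le1$. Jensen's formula gives
$$0\le u_L^r(j/L)-u_L(j/L)\le\frac2L\sum_k\log^+\frac{rL}{|j-z_k|}.$$
The $m$th nearest uncovered integer to a zero $z_k$ is at distance at least $m/4$. So the sum of $\log^+(rL/|j-z_k|)$ over uncovered $j$ is at most $4rL$. There are at most $C_KL$ zeros in $|z|\le(K+1)L$, and therefore
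$$\frac1L\sum_{j\text{ uncovered},\ |j|\le KL}\big(u_L^r-u_L\big)(j/L)\le8C_Kr.$$
Moreover, $u_L^r$ converges locally uniformly to the continuous function $u^r\ge u$. Since $\log^+(e^L|f_L(j)|^2)=L\,u_L(j/L)_+$, letting $L\to\infty$, then $r\to0$, and then $K\to\infty$ yields
$$T\ge\int_\Omega w(1-\sigma)\,dt.\tag{5}$$

*Step 2: comparison of $\sigma$ with $\nu_w$.* Define $W$ by (4). In each half-plane, $u_+-2\pi\beta|\operatorname{Im}z|$ is subharmonic and bounded above, so it is at most $\mathcal Pw$. Thus $W\ge u_+$, with equality on $\mathbb R$. Hence $W$ has the sub-mean value property at real points. It is also upper semicontinuous, because $w$ is. So $W$ is subharmonic, and $\nu_w\ge0$ on $\mathbb R$.

If $w(t)>0$, then $W(t)=u(t)$. Comparing the circular means of $W$ and $u$ around $t$ by Jensen's formula gives
$$\int_0^r\nu_w\big((t-s,t+s)\big)\frac{ds}s\ \ge\ \int_0^r\mu\big(\{|z-t|<s\}\big)\frac{ds}s\ \ge\ \int_0^r\Big(\int_{t-s}^{t+s}\sigma\Big)\frac{ds}s.$$
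Dividing by $2r$ and letting $r\to0$, we get $\nu_w\ge\sigma$ a.e. on $\{w>0\}$. By (5), $I(w)\le T$. Lemma 4 then shows that $\int_\Omega w<\infty$.

*Step 3: the threshold.* Let $f$ be a weak limit of the $f_L$ in $\mathcal H$. Then $f_L\to f$ pointwise, $\|f\|\le1$ and $|f(0)|^2\ge M_{\rm th}$. For nonreal $z$, the Poisson inequality and a change of variable give
$$\log|f_L(z)|\le|\operatorname{Im}z|\Big(\pi\beta-\frac1{2\pi}\int\frac{1-u_L(s)}{|s-z/L|^2}ds\Big).$$
On $\mathbb R$ we have $1-u_L\ge0$ and $\liminf(1-u_L)\ge1-w$. Fatou's lemma gives
$$\log|f(z)|\le\pi\big(\beta-\delta(w)\big)|\operatorname{Im}z|.$$
As $f$ is not constant, $\delta(w)<\beta$. By the Paley–Wiener–Schwartz theorem, $\hat f$ is supported in $|\omega|\le\pi(\beta-\delta(w))$. The Cauchy–Schwarz inequality now gives
$$M_{\rm th}\le|f(0)|^2\le\frac1{2\pi}\int_{|\omega|\le\pi(\beta-\delta(w))}S(\omega)\,d\omega.$$
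By (1), $\delta(w)\le\beta-\alpha$.

Finally, raise $w$ to 1 outside $\Omega$. This can only increase $\nu_w$ on $\Omega$ and decrease $\delta(w)$. The result is a profile with $I\le T$. ∎

**Lemma 7.** *For every regular profile $w$, we have $\log P_{\rm out}(M_{\rm th})\ge-(I(w)+o(1))L^2$.*

*Proof.* Write $\nu=\nu_w$ and $\alpha'=\nu(0)\in(\alpha,\beta]$. Both $\nu$ and $\nu'$ are bounded. With $W$ from (4), set
$$U(z)=\frac L2\big(W(z/L)-1\big),\qquad N(t)=\int_0^t\nu(s/L)\,ds.$$
Then $U$ is Lipschitz uniformly in $L$. Moreover, $U(0)=0$, $U\le\pi\beta|\operatorname{Im}z|$ and $\Delta U=2\pi\,dN$.

*Step 1: placing the zeros.* Let $N_1(t)=\int_0^t\min(\nu(s/L),1)\,ds$ and $N_2=N-N_1$. Place a simple zero at each point of $\mathbb Z/\alpha'$ in $[-\sqrt L,\sqrt L]$. At each integer $j$ with $|j|>\sqrt L$, place a zero of multiplicity
$$\sum_{i=1}^2\big(\lfloor N_i(j)\rfloor-\lfloor N_i(j-1)\rfloor\big).$$
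Let $Z(t)$ be the nondecreasing counting function of these zeros, with $Z(0)=0$. Since $|N(t)-\alpha't|\le Ct^2/L$, we have $|Z-N|\le C$ on $\mathbb R$.

The function
$$V(z)=\operatorname{Re}\int(Z-N)(s)\Big(\frac1{z-s}+\frac s{1+s^2}\Big)ds$$
satisfies $\Delta V=2\pi\,d(Z-N)$. Splitting the integral at $|s|=2|z|+2$ gives
$$|V(z)|\le C\log(2+|z|)+C\log^+\frac1{|\operatorname{Im}z|}.$$
Hence $U+V=\log|F_L|$ for an entire function $F_L$ with exactly the prescribed zeros. By symmetry, $F_L$ can be taken real on $\mathbb R$. We have $|F_L(i)|\ge1/C$. The sub-mean value inequality on unit discs gives
$$|F_L(z)|\le C(1+|z|)^pe^{U(z)},\tag{6}$$
with a positive integer $p$ independent of $L$.

By (6), the $F_L$ form a normal family. Any limit is nonzero and of exponential type, with simple zeros exactly at $\mathbb Z/\alpha'$. By Hadamard's theorem it equals $c_1e^{c_2z}\sin\pi\alpha'z$. It is real and polynomially bounded on $\mathbb R$, so $c_2=0$. After multiplying the $F_L$ by bounded constants, we may assume that $F_L\to\sin\pi\alpha'z$ locally uniformly.

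*Step 2: the waveform.* Since $\alpha'>\alpha$, there is $g\in\mathcal H$ with $\hat g\in L^2[-\pi\alpha',\pi\alpha']$ and
$$|g(0)|^2>M_{\rm th}\|g\|^2.\tag{7}$$
For instance, take $\hat g=\min(S,n)$ on this interval with $n$ large. As $1/S$ is bounded on the band, (7) survives small $L^2$ changes of $\hat g$. So we may take $\hat g$ to be $(1+\cos(\omega/\alpha'))^p$ times a trigonometric polynomial in $\omega/\alpha'$. Then $g(z)=R(z)\sin\pi\alpha'z$, where $R$ is rational, has only simple poles in $\mathbb Z/\alpha'$, and is $O(|z|^{-p-1})$ at infinity.

For large $L$, the function $f_L=RF_L$ is entire and satisfies $|f_L(z)|\le Ce^{U(z)}/(1+|z|)$. By the Paley–Wiener theorem, $f_L\in\mathcal H$. Dominated convergence gives $f_L\to g$ in $L^2(\mathbb R)$, and hence in $\mathcal H$. Moreover,
$$\gamma(j)|f_L(j)|^2\le\frac{C|h(j)|^2e^{Lw(j/L)}}{1+j^2}.\tag{8}$$

*Step 3: the fade.* Choose $K$ so that $w=0$ on $\Omega\setminus[-K,K]$. Consider the following two independent events:

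- $|h(j)|^2\le L^{-1}e^{-Lw(j/L)}$ for every $j\in J$ with $|j|\le KL$ and $f_L(j)\ne0$;
- $\sum_{|j|>KL}|h(j)|^2/j^2\le L^{-1/2}$.

On their intersection, (8) gives $\sum_{j\in J}\gamma(j)|f_L(j)|^2\le CL^{-1/2}$. By (2) and (7), outage then occurs for large $L$.

The probability of the second event tends to 1 by Markov's inequality. For the first event, note that $f_L(j)\ne0$ requires $|j|\le\sqrt L$ or $\lfloor N_1(j)\rfloor=\lfloor N_1(j-1)\rfloor$. In any interval, the number of integers of the latter kind differs from the integral of $(1-\nu(t/L))_+$ by $O(1)$. Since $\Pr(|h(j)|^2\le s)\ge s/2$ for $s\le1$, the first event has probability at least $\exp(-(I(w)+o(1))L^2)$. ∎

*Proof of Theorem 1.* Lemma 5 gives $0<\mathcal E<\infty$. Lemmas 3 and 7 give the lower bound on $P_{\rm out}$.

For the upper bound, suppose that outage occurs. It still occurs if only the samples in $J_L$ are used. By Lemma 2, there is then an $f$ with $\|f\|\le1$, $|f(0)|^2\ge M_{\rm th}$, and $e^L|h(j)|^2|f(j)|^2\le1$ for all $j\in J_L$.

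Put $d_j=\log^+|h(j)|^{-2}$. Lemma 6 applies to every sequence of such functions. So for each $\varepsilon>0$ and all large $L$, outage implies
$$\sum_{j\in J_L}d_j\ge(\mathcal E-\varepsilon)L^2.$$
The $d_j$ are independent and $\Pr(d_j>s)\le e^{-s}$, so $\mathbb Ee^{\theta d_j}\le1/(1-\theta)$ for $0<\theta<1$. Chernoff's bound gives
$$\log P_{\rm out}\le-\theta(\mathcal E-\varepsilon)L^2+O(L^{3/2}).$$
Dividing by $L^2$ and letting $L\to\infty$, then $\theta\to1$ and $\varepsilon\to0$, completes the proof. ∎

## Appendix B. Upper and Lower Bounds for $\mathcal E$

In this appendix and the next, we construct functions from their complex derivatives. Let $H$ be analytic in the upper half-plane, with $H(z)=i\tau/(\pi z)+O(z^{-2})$ at infinity for a real $\tau$. Suppose that $H$ is continuous up to $\mathbb R$, except at finitely many points $t_0$ where it is $O(|z-t_0|^{-3/2})$.

The real part of a primitive of $H$ is then the Poisson integral of its boundary function $\phi$. With a suitable additive constant, and away from the points $t_0$,
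$$\phi'=\operatorname{Re}H,\qquad\Lambda\phi=\operatorname{Im}H,\qquad\phi(-\infty)=0,\qquad\phi(+\infty)=\tau.$$
We say that $H$ *generates* $\phi$. Where $H=O(|z-t_0|^{-1/2})$, the function $\phi$ is continuous and $\Lambda\phi$ has no singular part. Square roots are principal in the upper half-plane, and values on $\mathbb R$ are limits from above.

Fix $0<b<a$ by $b/a=\alpha^2/\beta^2$ and $a-b=1/(\pi^2\beta)$.

*Upper bound.* The function $2\pi i\beta\big(1-\sqrt{(z+b)/(z+a)}\big)$ generates a function $w_0$ which increases from 0 to 1 on $[-a,-b]$. We have
$$w_0'(t)=2\pi\beta\sqrt{\frac{-b-t}{t+a}}\quad(-a<t<-b),\qquad\nu_{w_0}(t)=\beta\operatorname{Re}\sqrt{\frac{t+b}{t+a}}.$$
Thus $\nu_{w_0}\ge0$ everywhere and $\nu_{w_0}=0$ on $(-a,-b)$. Also, $\delta(w_0)=\beta-\nu_{w_0}(0)=\beta-\alpha$. So $w_0$ is a profile, and
$$\mathcal E\le\int_\Omega w_0=\int|t|\,w_0'(t)\,dt=b+\tfrac34(a-b)=m_0.$$

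*Lower bound.* We show that $\int_\Omega w\ge m_0$ for every regular profile $w$. Let
$$B(z)=z^2-\frac{a-b}2z-ab,\qquad G(z)=\sqrt{\frac{z+a}{z+b}}\ \frac{B(z)}{z^2},\qquad c=a^{3/2}b^{1/2}.$$
Expanding at 0 and at infinity shows that $i(G-1+c/z^2)$ is regular at 0 and $O(z^{-2})$ at infinity. It generates a continuous function $\eta$ supported in $[-a,-b]$, with
$$\Lambda\eta=\operatorname{Re}G-1+c/t^2.$$

On $(-a,-b)$, the derivative $\eta'$ has the sign of $B$. The polynomial $B$ has exactly one negative root, and $B(-a)>0>B(-b)$. So $\eta$ first increases and then decreases, which gives $\eta\ge0$. The same signs show that $\operatorname{Re}G$ is positive on $(-\infty,-a)$, zero on $(-a,-b)$, and negative on $(-b,0)$.

Put $\phi=w-w_0$. By the symmetry of $\Lambda$, and since $\eta\,\nu_{w_0}=0$,
$$\int\phi=\int\phi\operatorname{Re}G+2\pi\int\eta\,\nu_w+2\pi^2c\,\big(\delta(w_0)-\delta(w)\big).$$
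The first term is nonnegative, because $\phi\ge0$ on $(-\infty,-a)$ and $\phi\le0$ on $(-b,0)$. The other two are nonnegative by (P2) and (P3). Hence $\int_\Omega w\ge m_0$.

Now apply Lemma 4 with $\varepsilon=\pi/(2\sqrt{m_0})$, and then Lemma 3. If this $\varepsilon$ is outside the range of Lemma 4, the claimed lower bound is negative and holds trivially. This proves Theorem 2. ∎

## Appendix C. Small Threshold Limits for $\mathcal E$

By Lemma 3, it suffices to compute $\mathcal E(0,\beta)$. We drop the positive part in (3) and consider
$$Q(w)=\int_\Omega w(1-\nu_w)\le I(w).$$
In each case we find a profile $w_*$ with $Q(w)\ge Q(w_*)$ for all regular $w$. We also check that $\nu_*:=\nu_{w_*}$ is at most 1 on $\Omega\cap\{w_*>0\}$. Then $\mathcal E(0,\beta)=Q(w_*)$.

### 1) The smoother

For $r>0$, the function $-\sqrt{1-z^2/r^2}/z-i/r$ generates
$$\eta_r(t)=\operatorname{artanh}\sqrt{1-t^2/r^2}-\sqrt{1-t^2/r^2}\qquad(|t|<r),$$
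extended by zero. We have $\eta_r\ge0$, $\eta_r'=-\sqrt{(1-t^2/r^2)_+}/t$ and $\int\eta_r=\pi r/2$. Also, $\Lambda\eta_r$ consists of a point mass $\pi$ at 0 and the density $g_r-1/r$, where
$$g_r(t)=\sqrt{(r^{-2}-t^{-2})_+}.$$

Set
$$c=\frac1{2\operatorname{artanh}\beta},\qquad a=\frac c{\pi(1-\beta)},\qquad b=\frac c{\pi(1+\beta)},\qquad w_*=c(\eta_a-\eta_b).$$
Then $w_*$ is smooth near 0, nonincreasing in $|t|$, and zero for $|t|\ge a$. Its maximum is $w_*(0)=c\log(a/b)=1$. Moreover,
$$\nu_*=\frac c{2\pi}(g_b-g_a)\in\Big[0,\frac{1+\beta}2\Big],$$
and $\nu_*=0$ on $[-b,b]$. In particular $\delta(w_*)=\beta-\nu_*(0)=\beta$, so $w_*$ is a profile.

Let $w$ be regular and $\phi=w-w_*$. Using $\int\phi\,\Lambda\phi\ge0$ and $\phi(0)=0$, we get
$$Q(w)-Q(w_*)\ge(1-\beta)\int\phi+\frac c\pi\int(\eta_a-\eta_b)\Lambda\phi=\frac c\pi\int g_aw+2c\int\eta_b\,\nu_w\ge0.$$
The same identities give
$$Q(w_*)=\frac{1-\beta}2\int w_*+\frac c2-c\beta\int\eta_b.$$
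The first and last terms both have magnitude $c^2\beta/(2(1+\beta))$, so they cancel. Hence $Q(w_*)=c/2$, which proves Theorem 3(i).

### 2) The filter

For now let $\beta\in(0,1)$ be arbitrary. The number $\xi=2\sin(\frac13\arcsin\beta)$ lies in $(0,1)$ and satisfies $3\xi-\xi^3=2\beta$. Define
$$\ell=\frac2{3\pi^2\xi},\qquad p_s(z)=\sqrt{s^2+\ell/z},\qquad G_s=\tfrac12\big(3sp_s-p_s^3\big),\qquad G_\pm=G_{1\pm\xi}.$$
Let $a=\ell/(1-\xi)^2$ and $b=\ell/(1+\xi)^2$. On $\mathbb R\setminus\{0\}$, we have $p_s=-i|p_s|$ on $(-\ell/s^2,0)$ and $p_s\ge0$ elsewhere. At infinity,
$$G_\pm=1\pm\beta\mp\frac1{2\pi^2z}+O(z^{-2}).\tag{9}$$
Since $\partial_sG_s=\frac32\big((1-s)p_s+s^2/p_s\big)$, an integration by parts in $s$ gives
$$D:=G_+-G_-=\frac34\int_{1-\xi}^{1+\xi}\frac{s(1+s^2-\xi^2)}{p_s}\,ds.\tag{10}$$

*The profile.* By (9), $i\pi(2\beta-D)$ generates a function $w_*$ with limits 0 and 1, for which
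$$w_*'=\pi\operatorname{Im}D,\qquad\nu_*=\tfrac12\operatorname{Re}D.$$
Both are nonnegative by (10). We have $w_*=0$ for $t\le-a$ and $w_*=1$ for $t\ge0$. Furthermore, $\nu_*=0$ on $[-b,0]$ and $\nu_*=G_+/2$ on $[-a,-b]$.

Equation (10) also gives $D=O(|z|^{1/2})$ at 0. The derivative $w_*'$ is Hölder continuous, and $\delta(w_*)=\beta-\nu_*(0)=\beta$. Thus $w_*$ is a profile.

Maximizing $3sp-p^3$ over $p\ge0$ shows that $\nu_*\le\frac12(1+\xi)^{3/2}$ on $[-a,0]$. For $\beta\le3/4$ we have $\xi<0.56$, and this bound is below 1. The restriction on $\beta$ is used only here.

*Optimality.* By (9), $i\big(G_+-1-\beta+\frac1{2\pi^2z}\big)$ generates a function $\eta$ supported in $[-b,0]$. It is integrable and increasing on $(-b,0)$, hence nonnegative. For $t<0$,
$$\Lambda\eta=\operatorname{Re}G_+-1-\beta+\frac1{2\pi^2t}.$$

Let $w$ be any profile whose derivative is Hölder continuous and compactly supported, and put $\phi=w-w_*$. Then $\phi=0$ on $[0,\infty)$ and $\phi(t)=O(|t|)$ at 0. For $t<0$ we have $\Lambda(w_*\mathbf 1_\Omega)=\Lambda w_*-1/(\pi t)$. Dropping the nonnegative term $\frac1{2\pi}\int\phi\,\Lambda\phi$, we obtain
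$$\begin{aligned}Q(w)-Q(w_*)&\ge\int\phi\Big(1+\beta-2\nu_*-\frac1{2\pi^2t}\Big)=\int\phi\,\big(\operatorname{Re}G_--\Lambda\eta\big)\\&=\int_{-\infty}^{-a}w\,G_-+2\pi\int\eta\,\nu_w\ \ge0.\end{aligned}$$
Here $G_-\ge0$ on $(-\infty,-a)$, because $0\le p_{1-\xi}\le1-\xi$ there. The uses of the symmetry of $\Lambda$ are justified by first translating $\phi$ slightly to the left and then applying dominated convergence.

*The value.* Write $q(\beta)=Q(w_*)$ and $m(\beta)=\int_\Omega w_*=\int|t|\,w_*'$. From (10) and $\int_0^rt^{3/2}(r-t)^{-1/2}dt=3\pi r^2/8$,
$$m(\beta)=\frac{9\pi^2\ell^2}{32}\int_{1-\xi}^{1+\xi}\frac{1+s^2-\xi^2}{s^4}\,ds=\frac{3-\xi^2}{6\pi^2\xi(1-\xi^2)^2}.$$

Let $\tilde w$ be the function $w_*$ belonging to another bandwidth $\tilde\beta$. Then $\tilde w(\beta t/\tilde\beta)$ is a profile for $\beta$, so optimality gives
$$q(\beta)\le q(\tilde\beta)+\big(\tilde\beta/\beta-1\big)m(\tilde\beta).$$
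Exchanging $\beta$ and $\tilde\beta$ and letting $\tilde\beta\to\beta$, we find $q'(\beta)=-m(\beta)/\beta$. Equivalently,
$$\frac{dq}{d\xi}=-\frac1{2\pi^2\xi^2(1-\xi^2)}.$$

It remains to fix the constant of integration. As $\xi\to0$, the length $a-b$ stays bounded, and $\nu_*\le\frac32(1+\xi)\sqrt\xi$ on $[-a,-b]$. Hence $m-q=\int_\Omega w_*\nu_*\to0$. Since $m-1/(2\pi^2\xi)\to0$ as well,
$$q=\frac1{2\pi^2}\Big(\frac1\xi-\operatorname{artanh}\xi\Big).$$
This proves Theorem 3(ii). ∎
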